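# Stability of absolute nonexpansive retracts among real Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real Banach space is a nonexpansive retract of every Banach space containing it if and only if it is isometric to $C(K)$ with $K$ extremally disconnected. We prove that this theorem is stable, with no restriction on the dimension. Let $0<\varepsilon\le 1/200$. If every family of pairwise intersecting balls of $E$ has a common point once the radii are multiplied by $1+\varepsilon$, then $E$ is $(1+24\varepsilon)$-isomorphic to such a space $C(K)$. In particular, every real $\mathcal P_\lambda$ space with $\lambda\le 1.005$ is isomorphic to a $\mathcal P_1$ space. We obtain a similar estimate for spaces whose Jung constant is less than $1+1/1600$. We also show that, for $\varepsilon\le1/200$, a closed subspace of a real $L_1$-space which is a $(1+\varepsilon)$-Lipschitz retract is $(1+55\varepsilon)$-isomorphic to an $L_1$-space.

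**MSC:** 47H09, 46B03, 46B20, 46B25.

**Keywords:** nonexpansive retract, hyperconvex space, injective Banach space, Jung constant, stability.

## 1 Introduction

Throughout, $E$ is a nonzero real Banach space with dual $E^*$, closed unit ball $B_E$ and unit sphere $S_E$. The closed ball with center $x$ and radius $r$ is $B(x,r)$. Two spaces are $d$-isomorphic if there is an isomorphism $L$ of one onto the other with $\|L\|\,\|L^{-1}\|\le d$.

A nonexpansive retraction reduces a fixed point problem on a constraint set to a problem on the whole space. For nonexpansive mappings $T_i:C_i\to C_i$ and nonexpansive retractions $Q_{C_i}:E\to C_i$, Kim and Tuyen [1] studied the algorithm

$$r_n\sum_{i=1}^N (I-T_iQ_{C_i})x_{n+1}+x_{n+1}=t_nu+(1-t_n)x_n. \tag{1.1}$$

Under geometric assumptions on $E$, they proved that it converges strongly and is stable under Hausdorff perturbations of the sets $C_i$. Their stability theorem requires the perturbed sets to be exact sunny nonexpansive retracts. This raises the question whether the retraction property is itself stable:

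$$\text{Is a }(1+\varepsilon)\text{-Lipschitz retract close to a nonexpansive retract?} \tag{1.2}$$

For subspaces of a fixed space the answer can be negative, even under the assumptions of [1] (Example 3.11). We are mainly concerned with the form of (1.2) that does not depend on an ambient space, namely with absolute retracts.

By the theorems of Nachbin [2], Goodner [3], Kelley [4], and Aronszajn and Panitchpakdi [5], the following three classes of real Banach spaces coincide: the absolute nonexpansive retracts, the $\mathcal P_1$ spaces, and the spaces $C(K)$ with $K$ extremally disconnected. The linear case of (1.2) is therefore the case of small $\lambda$ in a classical problem: is every $\mathcal P_\lambda$ space isomorphic to a $\mathcal P_1$ space (see [6])?

Lindenstrauss [7] showed that a space which is $\mathcal P_\lambda$ for every $\lambda>1$ is $\mathcal P_1$. Davis [8] obtained the same conclusion for spaces with Jung constant one. For a fixed $\lambda>1$, Amir [9] and Isbell and Semadeni [10] proved that a space of the form $C(K)$ which is $\mathcal P_\lambda$ with $\lambda<2$ is $\mathcal P_1$. Zippin [11] proved that finite-dimensional $\mathcal P_\lambda$ spaces with $\lambda$ close to one are close to $\ell_\infty^n$, uniformly in $n$. To our knowledge, no $\lambda>1$ was known for which the problem has a positive answer for arbitrary Banach spaces.

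In this article, we give a positive answer for real spaces and $\lambda\le1.005$, under a weaker and purely metric hypothesis on intersections of balls (Theorem 3.5). The estimate is linear in $\lambda-1$, which is the best possible order. We then weaken the hypothesis further, to a bound on the Jung constant (Theorem 3.8). Finally, we prove a stable form of Grothendieck's characterization of $L_1$-spaces [12] and use it to answer (1.2) for subspaces of $L_1[0,1]$ (Theorem 3.9 and Corollary 3.10). Large values of $\lambda$ and complex scalars are not treated.

## 2 Preliminaries

**Definition 2.1.** A subset $C$ of $E$ is a *$\lambda$-Lipschitz retract* of $E$ if there is a $\lambda$-Lipschitz mapping $Q:E\to C$ which fixes each point of $C$. For $\lambda=1$, it is a *nonexpansive retract*. The retraction is *sunny* if $Q(Qx+t(x-Qx))=Qx$ for all $x\in E$ and $t\ge0$.

Every linear projection is sunny.

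**Definition 2.2.** The space $E$ is an *absolute $\lambda$-Lipschitz retract* if it is a $\lambda$-Lipschitz retract of every Banach space containing it as a subspace. It is a *$\mathcal P_\lambda$ space* if the retractions can be chosen linear.

**Definition 2.3.** (See [13, 14].) A family of balls $B(x_i,r_i)$ is *admissible* if $\|x_i-x_k\|\le r_i+r_k$ for all $i,k$. The space $E$ is *$\lambda$-hyperconvex* if, for every admissible family,

$$\bigcap_i B(x_i,\lambda r_i)\neq\emptyset .$$

An absolute $\lambda$-Lipschitz retract is $\lambda$-hyperconvex. Indeed, embed $E$ in some $\ell_\infty(\Gamma)$, take a common point of the corresponding balls of $\ell_\infty(\Gamma)$, and apply the retraction.

**Definition 2.4.** The *Jung constant* $J(E)$ is the infimum of the numbers $\lambda$ such that every nonempty bounded set $A\subset E$ lies in a ball of radius $\frac{\lambda}{2}\operatorname{diam}A$.

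A compact Hausdorff space is *Stonean* if it is extremally disconnected, that is, if closures of open sets are open. The clopen sets form a base of such a space.

**Proposition 2.5.** [2–5] *The following are equivalent:*

(i) *$E$ is $1$-hyperconvex;*

(ii) *$E$ is a $\mathcal P_1$ space;*

(iii) *$E$ is isometric to $C(K)$ for a Stonean space $K$.*

*In this case, linear operators into $E$ extend to larger Banach spaces with the same norm.*

Let $e(E)$, $a(E)$ and $p(E)$ be the infima of those $\lambda$ for which $E$ is, respectively, $\lambda$-hyperconvex, an absolute $\lambda$-Lipschitz retract and a $\mathcal P_\lambda$ space. Let $d(E)$ be the infimum of those $d$ for which $E$ is $d$-isomorphic to $C(K)$ with $K$ Stonean. The value $+\infty$ is allowed. The definitions and Proposition 2.5 give

$$1\le J(E)\le e(E)\le a(E)\le p(E)\le d(E). \tag{2.1}$$

We write $\mathcal H$ for the Hausdorff distance and $j$ for the normalized duality mapping. Thus, for $b\in S_E$,

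$$j(b)=\{f\in B_{E^*}: f(b)=1\}.$$

The regular open subsets of any topological space form a complete Boolean algebra. Passing to its Stone space gives the following lemma, in which $[U]$ corresponds to the interior of $\overline U$.

**Lemma 2.6.** [15] *Let $\Omega$ be a nonempty topological space; no separation axiom is assumed. There are a Stonean space $K$ and a mapping $U\mapsto[U]$ from the open subsets of $\Omega$ onto the clopen subsets of $K$ such that*

$$[\Omega]=K,\qquad [U\cap V]=[U]\cap[V],\qquad [\Omega\setminus\overline U]=K\setminus[U],$$

*and $[U]=\emptyset$ if and only if $U=\emptyset$.*

The next three lemmas are needed only from Theorem 3.9 onward. A Radon measure on a Stonean space is *normal* if its variation vanishes on every closed nowhere dense set.

**Lemma 2.7.** [16] *Let $K$ be Stonean. The space $\mathcal N$ of normal measures on $K$ is isometric to an $L_1$-space, and each element of $\mathcal N^*$ has the form $\mu\mapsto\int h\,d\mu$ for some $h\in C(K)$. Each Radon measure on $K$ decomposes uniquely as $\mu=\mu^{n}+\mu^{s}$, where $\mu^n$ is normal and $\mu^s$ is concentrated on a countable union of closed nowhere dense sets.*

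**Lemma 2.8.** [17] *If a closed subspace $X$ of $E$ is a $\lambda$-Lipschitz retract of $E$, then there is a linear operator $V:X^*\to E^*$ with $\|V\|\le\lambda$ and $(Vf)|_X=f$ for all $f\in X^*$.*

**Lemma 2.9.** [18] *For each $\delta>0$ there is $\tau>0$ with the following property. If a linear operator $T:L_1(\nu)\to L_1[0,1]$ satisfies $(1-\tau)\|x\|\le\|Tx\|\le(1+\tau)\|x\|$ for all $x$, then $\|T-U\|\le\delta$ for some linear isometric embedding $U:L_1(\nu)\to L_1[0,1]$.*

## 3 Main results

In Lemmas 3.1–3.4, the space $E$ is $\lambda$-hyperconvex, where $\lambda=1+\varepsilon$ and $0<\varepsilon\le1/200$. We put

$$\eta=10(\lambda^2-1)=20\varepsilon+10\varepsilon^2<\tfrac15,\qquad \gamma=1-21\varepsilon\ge0.895 .$$

For $x\in E$ and $r\ge0$, define

$$N(x,r)=\bigl\{y\in E:\ \|z+y\|\le\lambda\max\{\|z+x\|-r,\ \|z\|\}\ \text{ for all }z\in E\bigr\}. \tag{3.1}$$

This set is convex and contains $0$, and $N(-x,r)=-N(x,r)$. In a space of continuous functions, it contains $\operatorname{sign}(x)(|x|-r)^+$. Its elements will serve as functions supported on the set where $|x|>r$.

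**Lemma 3.1.** *If $r\ge0$ and $0<\theta\le\|x\|-\lambda r$, then $\theta a\in N(x,r)$ for some $a\in S_E$.*

*Proof.* Put $\rho(z)=\max\{\|z+x\|-r,\|z\|\}$. All the balls $B(-z,\rho(z))$, $z\in E$, contain $0$, and $\|z+x\|\le\rho(z)+r$. Hence these balls, together with $B(x,r)$, form an admissible family.

By $\lambda$-hyperconvexity, there is $y\in N(x,r)$ with $\|x-y\|\le\lambda r$. Then $\|y\|\ge\theta$, and $a=y/\|y\|$ has the required property. ∎

The next lemma derives an exact inequality from an approximate one.

**Lemma 3.2.** *Let $x,c\in S_E$, $0\le r\le1$ and $s\ge6(\lambda^2-1)$. Suppose that*

$$\|z+sc\|\le\lambda^2\max\{\|z+x\|-r,\ \|z\|\}\qquad\text{for all }z\in E. \tag{3.2}$$

*Then $\|3c-x\|\le3-r$.*

*Proof.* Let $z=3c-x$, and suppose that $\|z\|>3-r$. Since $\|z+x\|-r=3-r$, inequality (3.2) gives $\|z+sc\|\le\lambda^2\|z\|$.

Choose $f\in B_{E^*}$ with $f(z)=\|z\|$. As $\|z\|>2$,

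$$3f(c)=\|z\|+f(x)\ge\|z\|-1>\tfrac12\|z\|.$$

Therefore $\|z+sc\|\ge f(z)+sf(c)>(1+s/6)\|z\|\ge\lambda^2\|z\|$, a contradiction. ∎

For $a,b\in S_E$, write

$$b\to a\qquad\text{if}\qquad \tfrac15b\in N\bigl(a,\tfrac34\bigr).$$

Write $b\preceq a$ if there is a chain $b=a_n\to a_{n-1}\to\dots\to a_0=a$ of some length $n\ge0$. The relation $\preceq$ is reflexive and transitive, and $b\preceq a$ if and only if $-b\preceq-a$.

The central point of the proof is that errors do not accumulate along chains. The induction below uses the first link, the last link and the remainder of the chain. It resembles the induction in Frink's metrization lemma [19].

**Lemma 3.3.** *Let $a,c\in S_E$ and $c\preceq a$. Then:*

(i) *$\|3c-x\|\le3-r$ whenever $x\in S_E$, $0\le r\le1$ and $\eta a\in N(x,r)$;*

(ii) *$\|3c-a\|\le9/4$.*

*Proof.* We prove both statements, for all $a$ and $c$, by induction on the length of a chain from $c$ to $a$. For length zero, $c=a$. Then (ii) is obvious, and (i) is Lemma 3.2 with $s=\eta$.

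Assume both statements for chains of length $n$, and let

$$c=a_{n+1}\to a_n\to\dots\to a_1\to a_0=a.$$

Since $\eta<1/5$, we have $\eta a_1\in N(a,3/4)$. Statement (i) for the chain from $c$ to $a_1$, with $x=a$ and $r=3/4$, gives $\|3c-a\|\le9/4$. This proves (ii).

To prove (i), put $b=a_n$. Statement (ii) for the chain from $b$ to $a$ gives $\|3b-a\|\le9/4$. Use the relation $c\to b$ at the point $z/3$ and multiply by $3$. For every $z\in E$, we obtain

$$\bigl\|z+\tfrac35c\bigr\|\le\lambda\max\bigl\{\|z+3b\|-\tfrac94,\ \|z\|\bigr\}\le\lambda\max\{\|z+a\|,\ \|z\|\}.$$

Now replace $z$ by $z/\eta$, multiply by $\eta$, and use $\eta a\in N(x,r)$. This yields

$$\bigl\|z+\tfrac35\eta c\bigr\|\le\lambda\max\{\|z+\eta a\|,\ \|z\|\}\le\lambda^2\max\{\|z+x\|-r,\ \|z\|\}.$$

Since $\frac35\eta=6(\lambda^2-1)$, Lemma 3.2 gives (i). ∎

For $a\in S_E$, let $O(a)=\{b\in S_E:b\preceq a\}$.

**Lemma 3.4.**

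(i) *For each $a\in S_E$, the sets $O(a)$ and $O(-a)$ are disjoint.*

(ii) *For each $x\in S_E$ there is $a\in S_E$ such that $f(x)\ge\gamma$ for all $b\in O(a)$ and $f\in j(b)$.*

(iii) *For each $a\in S_E$ there is $y\in S_E$ with the following property: if $b\in S_E$, $f\in j(b)$ and $f(y)>1/7$, then $O(a)\cap O(b)\ne\emptyset$.*

*Proof.* (i) If $c$ belonged to both sets, Lemma 3.3(ii) would give $6\le\|3c-a\|+\|3c+a\|\le9/2$.

(ii) We have $1-\lambda\gamma=20\varepsilon+21\varepsilon^2\ge\eta$. By Lemma 3.1, there is $a\in S_E$ with $\eta a\in N(x,\gamma)$. For $b\in O(a)$ and $f\in j(b)$, Lemma 3.3(i) gives

$$3-f(x)\le\|3b-x\|\le3-\gamma .$$

(iii) We have $1-\frac{24}{25}\lambda\ge0.0352>\frac7{200}$. By Lemma 3.1, there is $y\in S_E$ with $\frac7{200}y\in N(a,\frac{24}{25})$. Suppose that $f\in j(b)$ and $f(y)>1/7$. Taking $z=b$ in (3.1), we get

$$\lambda\le1+\tfrac1{200}<f\bigl(b+\tfrac7{200}y\bigr)\le\lambda\max\bigl\{\|a+b\|-\tfrac{24}{25},\ 1\bigr\}.$$

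Hence $\|a+b\|>1.96$, and so

$$\|a+b\|-\tfrac74\lambda>1.96-1.75875>\tfrac15 .$$

By Lemma 3.1, there is $c\in S_E$ with $\frac15c\in N(a+b,\frac74)$. The triangle inequality shows that

$$N\bigl(a+b,\tfrac74\bigr)\subset N\bigl(a,\tfrac34\bigr)\cap N\bigl(b,\tfrac34\bigr).$$

Thus $c\to a$ and $c\to b$. ∎

We can now prove the main theorem. The use of regular open sets to produce a Stonean space goes back to Gleason [20].

**Theorem 3.5.** *Let $0<\varepsilon\le1/200$, and let $E$ be a $(1+\varepsilon)$-hyperconvex real Banach space. Then there are a Stonean space $K$ and a linear operator $L$ from $E$ onto $C(K)$ such that*

$$(1-21\varepsilon)\|x\|\le\|Lx\|\le\|x\|,\qquad x\in E. \tag{3.3}$$

*In particular, $E$ is $(1+24\varepsilon)$-isomorphic to $C(K)$.*

*Proof.* *Step 1: the space $K$.* Call $U\subset S_E$ open if $O(a)\subset U$ for all $a\in U$. This defines a topology on $S_E$. In it, $O(a)$ is the smallest neighborhood of $a$, and $a\mapsto-a$ is a homeomorphism.

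By Zorn's lemma, there is a maximal open set $\Omega$ with $\Omega\cap(-\Omega)=\emptyset$. We have

$$O(a)\cap\bigl(\Omega\cup(-\Omega)\bigr)\ne\emptyset\qquad\text{for all }a\in S_E. \tag{3.4}$$

Otherwise, by Lemma 3.4(i), the larger open set $\Omega\cup O(a)$ would also be disjoint from its negative. In particular, $\Omega\neq\emptyset$. Let $K$ and $U\mapsto[U]$ be given by Lemma 2.6 for the space $\Omega$.

*Step 2: the operator $L$.* Choose $f_b\in j(b)$ for each $b\in\Omega$. For $t\in K$, the open sets $U\subset\Omega$ with $t\in[U]$ are nonempty, and their family is closed under finite intersections. By the weak\* compactness of $B_{E^*}$, we can choose

$$g_t\in\bigcap_{U:\ t\in[U]}\overline{\{f_b:b\in U\}}^{\,w^*}.$$

The formula $(L_0x)(t)=g_t(x)$ defines a linear operator $L_0:E\to\ell_\infty(K)$ with $\|L_0\|\le1$.

By Proposition 2.5, there is a norm-one linear projection $Q$ of $\ell_\infty(K)$ onto $C(K)$. It is positive, because $\|Q\|=1$ and $Q1=1$. Put $L=QL_0$, so that $\|L\|\le1$.

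For every open $U\subset\Omega$, $x\in E$ and $\alpha\in\mathbb R$,

$$f_b(x)\le\alpha\ \text{ for all }b\in U\quad\Longrightarrow\quad Lx\le\alpha\ \text{ on }[U]. \tag{3.5}$$

Indeed, the hypothesis implies $L_0x\le\alpha1_{[U]}+\|x\|1_{K\setminus[U]}$. The right-hand side is continuous and hence fixed by $Q$, so (3.5) follows from the positivity of $Q$. Replacing $x$ by $-x$ gives the same implication for lower bounds.

*Step 3: the lower estimate.* Let $x\in S_E$, and take $a$ as in Lemma 3.4(ii). If $U=O(a)\cap\Omega$ is nonempty, then $Lx\ge\gamma$ on the nonempty set $[U]$, by (3.5).

Otherwise $U=O(-a)\cap\Omega$ is nonempty, by (3.4). For $b\in U$ we have $-b\in O(a)$ and $-f_b\in j(-b)$, so that $f_b(x)\le-\gamma$. Hence $Lx\le-\gamma$ on $[U]$.

In both cases $\|Lx\|\ge\gamma$. This proves (3.3) and shows that $L(E)$ is closed.

*Step 4: peak functions.* We claim that for each nonempty clopen set $W\subset K$ there are $y_W\in S_E$ and $t_W\in W$ with

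$$Ly_W\ge-\tfrac17\ \text{ on }K,\qquad |Ly_W|\le\tfrac17\ \text{ on }K\setminus W,\qquad (Ly_W)(t_W)\ge\gamma. \tag{3.6}$$

Write $W=[U]$, choose $a\in U$, and let $y=y_W$ be given by Lemma 3.4(iii).

If $b\in\Omega$, then $O(-b)\subset-\Omega$ is disjoint from $O(a)\subset\Omega$. Since $-f_b\in j(-b)$, it follows that $f_b(y)\ge-1/7$. If $b\in\Omega\setminus\overline U$, then $O(b)$ is disjoint from $U$, and hence from $O(a)$. It follows that $f_b(y)\le1/7$.

Now (3.5) gives the first two assertions of (3.6). They imply the third, because $\|Ly\|\ge\gamma>1/7$.

*Step 5: surjectivity.* Let $\sigma\in C(K)$ take only the values $\pm1$, and put

$$A=\bigl\{y\in B_E:\ \sigma\,Ly\ge-\tfrac17\ \text{ on }K\bigr\}.$$

Then $0\in A$. For $y\in A$, the function $\sigma Ly$ has values in $[-1/7,1]$. Therefore (3.3) gives $\operatorname{diam}A\le8/(7\gamma)$. By $\lambda$-hyperconvexity, there is $z\in E$ with

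$$\|z-y\|\le\frac{4\lambda}{7\gamma}<\frac23\qquad\text{for all }y\in A.$$

In particular, $\|Lz\|\le2/3$.

Let $W$ be a nonempty clopen set on which $\sigma$ has a constant value $\sigma_W$. By (3.6), $\sigma_Wy_W\in A$. Consequently,

$$\sigma(t_W)(Lz)(t_W)\ge(Ly_W)(t_W)-\tfrac23\ge\gamma-\tfrac23>\tfrac15 .$$

The points $t_W$ obtained in this way are dense in $K$. By continuity, $1/5\le\sigma Lz\le2/3$ on $K$, and hence

$$\|\sigma-Lz\|\le\tfrac45. \tag{3.7}$$

Suppose that $\mu\in C(K)^*$ vanishes on $L(E)$. By (3.7), $|\mu(\sigma)|\le\frac45\|\mu\|$ for every continuous $\sigma$ with values $\pm1$. Since $K$ has a base of clopen sets, the closed convex hull of these functions is the unit ball of $C(K)$. Thus $\mu=0$. As $L(E)$ is closed, $L(E)=C(K)$.

Finally, $1/\gamma=1+21\varepsilon/\gamma\le1+24\varepsilon$. ∎

**Corollary 3.6.** *Let $0<\varepsilon\le1/200$, and let the real Banach space $E$ be an absolute $(1+\varepsilon)$-Lipschitz retract. Then there is a norm $|\cdot|$ on $E$ with*

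$$|x|\le\|x\|\le(1+24\varepsilon)|x|,\qquad x\in E,$$

*for which $E$ is a $\mathcal P_1$ space, and hence a sunny nonexpansive retract of every Banach space containing it. In particular, every real $\mathcal P_\lambda$ space with $\lambda\le1.005$ is isomorphic to a $\mathcal P_1$ space.*

*Proof.* The space $E$ is $(1+\varepsilon)$-hyperconvex. Put $|x|=\|Lx\|$, with $L$ as in Theorem 3.5, and apply Proposition 2.5. ∎

Next, we show that it suffices to consider balls of equal radii. The following lemma is a quantitative form of the theorem of Davis [8].

**Lemma 3.7.** *If $0<\delta\le1/8$ and $J(E)<1+\delta$, then $E$ is $(1+8\delta)$-hyperconvex.*

*Proof.* First consider an admissible family with $r_i\le R$ for all $i$. The set $\bigcup_iB(x_i,R-r_i)$ has diameter at most $2R$, so it lies in a ball $B(z,(1+\delta)R)$. It follows that

$$\|z-x_i\|\le r_i+\delta R\qquad\text{for all }i. \tag{3.8}$$

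Now consider an arbitrary admissible family. If some radius is zero, the corresponding center lies in all the balls. Otherwise, fix one ball $B(x_0,r_0)$ of the family and put $R_k=2^{-k}r_0/\delta$ for $k\ge0$. We construct points $z_k$ such that

$$\|z_k-x_i\|\le r_i+\delta R_k\ \text{ whenever }r_i\le R_k,\qquad \|z_{k+1}-z_k\|\le\tfrac32\delta R_k .$$

The point $z_0$ is given by (3.8). Given $z_k$, the balls with $r_i\le R_{k+1}$, together with $B(z_k,\delta R_k)$, form an admissible family with radii at most $R_{k+1}$. So (3.8) gives $z_{k+1}$.

The sequence $\{z_k\}$ converges to a point $z$ with $\|z-z_k\|\le3\delta R_k$. If $R_{k+1}<r_i\le R_k$, then

$$\|z-x_i\|\le r_i+4\delta R_k\le(1+8\delta)r_i .$$

In particular, $\|z-x_0\|\le2r_0$. If $r_i>R_0$, then $\|z-x_i\|\le3r_0+r_i\le(1+3\delta)r_i$. ∎

**Theorem 3.8.** *Let $E$ be a real Banach space with $J(E)<1+1/1600$. Then $E$ is isomorphic to $C(K)$ for a Stonean space $K$, and*

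$$J(E)\le e(E)\le a(E)\le p(E)\le d(E)\le1+192\,\bigl(J(E)-1\bigr). \tag{3.9}$$

*Proof.* Let $J(E)-1<\delta\le1/1600$. By Lemma 3.7, Theorem 3.5 applies with $\varepsilon=8\delta$ and gives $d(E)\le1+192\delta$. Let $\delta$ decrease to $J(E)-1$ and use (2.1). ∎

Thus, near one, the five constants in (3.9) differ from one by comparable amounts. In particular, the linear order of the estimates cannot be improved.

Some smallness assumption is necessary. The space $\ell_2$ has Jung constant $\sqrt2$, and $c_0$ is an absolute $2$-Lipschitz retract [17]. Neither is isomorphic to $C(K)$ with $K$ Stonean, because every infinite-dimensional space of this form contains $\ell_\infty$. We have not tried to optimize the numerical thresholds.

We now turn to preduals. Grothendieck [12] proved that $E$ is an $L_1$-space if $E^*$ is a $\mathcal P_1$ space. This result is also stable.

**Theorem 3.9.** *Let $0<\varepsilon\le1/200$, and let $E$ be a real Banach space whose dual is $(1+\varepsilon)$-hyperconvex. Then $E$ is $(1+55\varepsilon)$-isomorphic to an $L_1$-space.*

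*Proof.* Put $\kappa=24\varepsilon\le0.12$. By Theorem 3.5, there are a Stonean space $K$ and an isomorphism $L$ of $E^*$ onto $C(K)$ with $\|L\|\le1$ and $\|L^{-1}\|\le1+\kappa$. For $x\in E$, define a measure $\mu_x$ on $K$ by

$$\int h\,d\mu_x=(L^{-1}h)(x),\qquad h\in C(K).$$

Then $\|x\|\le\|\mu_x\|\le(1+\kappa)\|x\|$. We claim that, in the notation of Lemma 2.7,

$$\|\mu_x^s\|\le\kappa\|\mu_x\|. \tag{3.10}$$

Let $F\subset K$ be closed and nowhere dense, and let $h\in C(K)$ with $\|h\|\le1$. Direct the clopen sets $U\supset F$ by reverse inclusion. Let $\varphi\in E^*$ be a weak\* cluster point of the bounded net $\varphi_U=L^{-1}(h1_U)$.

If $V$ is clopen and disjoint from $F$, then eventually $U\cap V=\emptyset$, and so

$$\|\varphi_U\pm L^{-1}1_V\|\le1+\kappa .$$

The norm of $E^*$ is weak\* lower semicontinuous, so the same inequalities hold for $\varphi$. Applying $L$, we get $\|L\varphi\pm1_V\|\le1+\kappa$. Hence $|L\varphi|\le\kappa$ on $V$. These sets $V$ cover the dense set $K\setminus F$, and therefore $\|L\varphi\|\le\kappa$.

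By the regularity of $\mu_x$,

$$\int_Fh\,d\mu_x=\lim_U\varphi_U(x)=\varphi(x)=\int L\varphi\,d\mu_x\le\kappa\|\mu_x\|.$$

Taking the supremum over $h$ gives $|\mu_x|(F)\le\kappa\|\mu_x\|$. Finite unions of closed nowhere dense sets are again closed and nowhere dense, so (3.10) follows.

Define a linear operator $W:E\to\mathcal N$ by $Wx=\mu_x^n$. Since $\|\mu_x\|=\|\mu_x^n\|+\|\mu_x^s\|$, inequality (3.10) gives

$$(1-\kappa)\|x\|\le\|Wx\|\le(1+\kappa)\|x\|. \tag{3.11}$$

Suppose that a functional on $\mathcal N$ vanishes on $W(E)$. By Lemma 2.7, it is represented by some $h\in C(K)$. For all $x\in E$,

$$|(L^{-1}h)(x)|=\Bigl|\int h\,d\mu_x^s\Bigr|\le\kappa(1+\kappa)\|h\|\,\|x\|.$$

Thus $\|h\|\le\|L^{-1}h\|\le\kappa(1+\kappa)\|h\|$, which forces $h=0$. So $W$ maps $E$ onto the $L_1$-space $\mathcal N$. It remains to note that $(1+\kappa)/(1-\kappa)\le1+55\varepsilon$. ∎

This answers (1.2) for subspaces of $L_1[0,1]$, in terms of the Hausdorff distance. For linear projections of $\ell_1^n$, the qualitative form of part (i) below is due to Zippin [21].

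**Corollary 3.10.**

(i) *Let $0<\varepsilon\le1/200$. If a closed subspace $X$ of a real space $L_1(\mu)$ is a $(1+\varepsilon)$-Lipschitz retract of $L_1(\mu)$, then $X$ is $(1+55\varepsilon)$-isomorphic to an $L_1$-space.*

(ii) *For each $\delta>0$ there is $\varepsilon>0$ with the following property. If a closed subspace $X$ of the real space $L_1[0,1]$ is a $(1+\varepsilon)$-Lipschitz retract of $L_1[0,1]$, then $\mathcal H(B_X,B_Y)\le\delta$ for some closed subspace $Y$ which is a sunny nonexpansive retract of $L_1[0,1]$.*

*Proof.* We may assume that $X\ne\{0\}$.

(i) Take $V:X^*\to L_1(\mu)^*$ as in Lemma 2.8. Let $\{B(f_i,r_i)\}$ be an admissible family in $X^*$. Then $\{B(Vf_i,(1+\varepsilon)r_i)\}$ is admissible in $L_1(\mu)^*$, which is a $\mathcal P_1$ space. These balls therefore have a common point $g$, and

$$\bigl\|g|_X-f_i\bigr\|\le(1+\varepsilon)r_i\qquad\text{for all }i.$$

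Hence $X^*$ is $(1+\varepsilon)$-hyperconvex, and Theorem 3.9 applies.

(ii) By (3.11), $X$ is the range of an operator $T=W^{-1}$, defined on an $L_1$-space, with

$$(1+24\varepsilon)^{-1}\|v\|\le\|Tv\|\le(1-24\varepsilon)^{-1}\|v\|.$$

Lemma 2.9 gives a linear isometric embedding $U$ such that $\|T-U\|$ tends to $0$ with $\varepsilon$, uniformly in $X$. If $Y$ is the range of $U$, then $\mathcal H(B_X,B_Y)$ also tends to $0$ uniformly. Since $Y$ is isometric to an $L_1$-space, it is the range of a linear projection of norm one [22]. ∎

Finally, we show that the analogue of Corollary 3.10(ii) can fail in a space satisfying all the geometric assumptions of [1].

**Example 3.11.** Let $2<p_n\le3$ and $p_n\to2$, and let $E$ be the $\ell_2$-sum of the spaces $\ell_{p_n}^3$. This space is uniformly convex and uniformly smooth. Its normalized duality mapping acts separately on the finite-dimensional summands, so it is weakly sequentially continuous.

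Let $X_n$ be the plane $\xi_1+\xi_2+\xi_3=0$ in the $n$th summand. It is the range of a linear projection of $E$ of norm at most $3^{1/2-1/p_n}$, and these numbers tend to one. Nevertheless,

$$\mathcal H(B_{X_n},B_Y)>\tfrac1{10}$$

for every $n$ and every closed subspace $Y$ which is a nonexpansive retract of $E$.

To see this, we use Calvert's theorem [23]: a closed subspace of a reflexive, smooth and strictly convex space is the range of a contractive linear projection if and only if its image under $j$ is linear. By Lemma 2.8 and reflexivity, $Y$ is such a range, so $j(Y)$ is linear. Let $Y_n$ be the coordinate projection of $Y$ to the $n$th summand. Then $j(Y_n)$ is linear, so $Y_n$ is the range of a contractive projection of $\ell_{p_n}^3$. Hence $Y_n$ is spanned by vectors with disjoint supports [22].

Suppose that $\mathcal H(B_{X_n},B_Y)\le1/10$. Then each point of $B_{X_n}$ is within $1/10$ of $Y_n$, so $\dim Y_n\ge2$. Consequently $Y_n$ contains a coordinate vector $e_i$. On the other hand, the coordinate projection of each unit vector of $Y$ has norm at least $8/10$ and lies within $1/10$ of $X_n$. Thus $\operatorname{dist}(v,X_n)\le\|v\|/8$ for all $v\in Y_n$. This contradicts $\operatorname{dist}(e_i,X_n)\ge1/3$.

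## References

1. Kim, JK, Tuyen, TM: Regularization proximal point algorithm for finding a common fixed point of a finite family of nonexpansive mappings in Banach spaces. Fixed Point Theory Appl. 2011, 52 (2011)
2. Nachbin, L: A theorem of the Hahn–Banach type for linear transformations. Trans Am Math Soc. 68, 28–46 (1950)
3. Goodner, DB: Projections in normed linear spaces. Trans Am Math Soc. 69, 89–108 (1950)
4. Kelley, JL: Banach spaces with the extension property. Trans Am Math Soc. 72, 323–326 (1952)
5. Aronszajn, N, Panitchpakdi, P: Extension of uniformly continuous transformations and hyperconvex metric spaces. Pac J Math. 6, 405–439 (1956)
6. Zippin, M: Extension of bounded linear operators. In: Handbook of the Geometry of Banach Spaces, vol. 2, pp. 1703–1741. North-Holland, Amsterdam (2003)
7. Lindenstrauss, J: Extension of compact operators. Mem Am Math Soc. 48 (1964)
8. Davis, WJ: A characterization of $P_1$ spaces. J Approx Theory. 21, 315–318 (1977)
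9. Amir, D: Projections onto continuous function spaces. Proc Am Math Soc. 15, 396–402 (1964)
10. Isbell, JR, Semadeni, Z: Projection constants and spaces of continuous functions. Trans Am Math Soc. 107, 38–48 (1963)
11. Zippin, M: The finite dimensional $P_\lambda$ spaces with small $\lambda$. Isr J Math. 39, 359–364 (1981)
12. Grothendieck, A: Une caractérisation vectorielle-métrique des espaces $L^1$. Can J Math. 7, 552–561 (1955)
13. Grünbaum, B: Some applications of expansion constants. Pac J Math. 10, 193–201 (1960)
14. Khamsi, MA, Knaust, H, Nguyen, NT, O'Neill, MD: Λ-hyperconvexity in metric spaces. Nonlinear Anal. 43, 21–31 (2001)
15. Halmos, PR: Lectures on Boolean Algebras. Van Nostrand, Princeton (1963)
16. Dixmier, J: Sur certains espaces considérés par M. H. Stone. Summa Bras Math. 2, 151–182 (1951)
17. Lindenstrauss, J: On nonlinear projections in Banach spaces. Mich Math J. 11, 263–287 (1964)
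18. Alspach, DE: Small into isomorphisms on $L_p$ spaces. Ill J Math. 27, 300–314 (1983)
19. Frink, AH: Distance functions and the metrization problem. Bull Am Math Soc. 43, 133–142 (1937)
20. Gleason, AM: Projective topological spaces. Ill J Math. 2, 482–489 (1958)
21. Zippin, M: The range of a projection of small norm in $\ell_1^n$. Isr J Math. 39, 349–358 (1981)
22. Bernau, SJ, Lacey, HE: The range of a contractive projection on an $L_p$-space. Pac J Math. 53, 21–41 (1974)
23. Calvert, B: Convergence sets in reflexive Banach spaces. Proc Am Math Soc. 47, 423–428 (1975)
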